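# Asymptotics of minimax stochastic programs without uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit distribution of the sample average approximation (SAA) optimal value of a convex–concave minimax stochastic program in infinite dimensions. The feasible sets are bounded closed convex subsets of separable Hilbert spaces or, more generally, of separable reflexive Banach spaces whose duals have type 2. The integrand is square integrable and has a square integrable Lipschitz constant. Saddle points need not be unique. In this setting the uniform law of large numbers can fail, and the limiting Gaussian process can be unbounded on the set of saddle points. The main tool is a new minimax theorem: a centered biaffine Gaussian process on a product of two metrizable compact convex sets has a value whenever each of its sections has a continuous version. The corresponding statement for non-Gaussian processes is false.

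*Keywords:* Sample average approximation; Minimax stochastic programming; Gaussian process; Minimax theorem; Delta method; Banach spaces of type 2

## 1. Introduction

Let $X$ and $Y$ be convex sets, let $\xi$ be a random element of a measurable space $\Xi$, and let $F(x,y,\xi)$ be convex in $x$ and concave in $y$. We are interested in the optimal value $v^*$ of the stochastic program

$$\min_{x\in X}\max_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\}.\tag{1.1}$$

Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, it is estimated by the optimal value $\hat v_N$ of the sample average approximation (SAA)

$$\min_{x\in X}\max_{y\in Y}\Big\{\hat f_N(x,y):=\frac1N\sum_{j=1}^NF(x,y,\xi^j)\Big\}.\tag{1.2}$$

Write $X^*\times Y^*$ for the set of saddle points of (1.1), and $\Psi$ for the centered Gaussian process on this set with the same covariance as $F(\cdot,\cdot,\xi)$. For finite dimensional problems with a square integrable Lipschitz constant, Shapiro (2008) proved that

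$$\hat v_N=\min_{x\in X^*}\max_{y\in Y^*}\hat f_N(x,y)+o_p(N^{-1/2})\tag{1.3}$$

and

$$N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathscr D}\operatorname{val}(\Psi),\tag{1.4}$$

where $\operatorname{val}(\Psi)$ is the minimax value of $\Psi$. Neither formula mentions the dimension. Do they remain true when $X$ and $Y$ are, for instance, balls of a Hilbert space?

The original proof applies the delta method to the central limit theorem for $\hat f_N$ in the sup-norm. In a Hilbert space $\hat f_N$ need not even converge uniformly to $f$, and $\Psi$ can be unbounded with probability one (Example 4.1). It is then unclear what $\operatorname{val}(\Psi)$ should mean.

What survives is that each section $\Psi(x,\cdot)$ and each section $\Psi(\cdot,y)$ has a continuous version, with an exceptional null set depending on the section. The two families of sections define an upper value and a lower value, and the SAA error is asymptotically squeezed between them. The classical minimax theorems do not show that these values are equal, and for a non-Gaussian process they can differ (Example 5.1). This difficulty does not arise in minimization problems, nor when the saddle point is unique.

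We prove that for centered Gaussian processes the two values coincide (Theorem 2.1). From this we obtain (1.3) and (1.4), together with convergence of second moments, under the square integrable Lipschitz condition (Theorem 4.1). The sets $X$ and $Y$ can be any bounded closed convex subsets of separable reflexive Banach spaces whose duals have type 2. No entropy condition, norm compactness, smoothness or uniqueness is required.

Limit theorems for SAA optimal values go back to Shapiro (1991). In finite dimensions they have been extended to risk averse programs (Guigues et al., 2018; Krätschmer, 2024) and to minimax problems that are not convex–concave (Meitz and Shapiro, 2025). Minimization over function spaces is treated by Römisch and Surowiec (2024) and Javeed and Milz (2026), and over abstract sets by Nguyen et al. (2026). These limit theorems rest on weak convergence of an empirical process in a sup-norm.

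Uniform convergence can fail for convex Lipschitz problems in Hilbert space (Shalev-Shwartz et al., 2009). Nevertheless, Guigues et al. (2017) obtained dimension-free bounds of order $N^{-1/2}$ for the error of the optimal value in Euclidean geometry, and also treated maxima of finitely many expectations. Their idea of linearizing the integrand at an optimal solution is used in Section 4. Such bounds give the order of the error but not its limit distribution. To our knowledge, neither that distribution in the present setting nor the minimax theorem behind it has been obtained before.

Section 2 contains the Gaussian minimax theorem. Section 3 turns it into a delta theorem that requires tightness of one section at a time. Section 4 gives the applications to (1.2). In Section 5 we show that Gaussianity, type 2 and boundedness cannot be dropped.

## 2. Gaussian minimax theorem

In this section and the next, $X$ and $Y$ are nonempty compact convex metrizable subsets of Hausdorff locally convex spaces. We use the minimax theorem of Sion (1958) in the following form. A real function on $X\times Y$ that is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, has a saddle point. Its saddle points form a product of two compact convex sets. The spaces $C(X)$ and $C(Y)$ carry the sup-norm.

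A random process $\Psi$ indexed by $X\times Y$ is *biaffine* if, for each choice of $x,x',y$ and $t\in[0,1]$,

$$\Psi(tx+(1-t)x',y)=t\Psi(x,y)+(1-t)\Psi(x',y)\quad\text{w.p.1},$$

and likewise in the second variable. It has *continuous sections* if there are random elements $R_x$ of $C(Y)$, $x\in X$, and $S_y$ of $C(X)$, $y\in Y$, such that for each $(x,y)$,

$$R_x(y)=\Psi(x,y)=S_y(x)\quad\text{w.p.1}.$$

All null sets may depend on the points involved. Recall that the essential infimum of a family of random variables is the largest random variable that is w.p.1 below each of them. It equals the infimum of some countable subfamily.

**Theorem 2.1.** *Let $\Psi$ be a centered biaffine Gaussian process on $X\times Y$ with continuous sections. Then w.p.1*

$$\operatorname*{ess\,inf}_{x\in X}\ \max_{y\in Y}R_x(y)=\operatorname*{ess\,sup}_{y\in Y}\ \min_{x\in X}S_y(x).\tag{2.1}$$

We denote the common value by $\operatorname{val}(\Psi)$. If $\Psi$ has a jointly continuous version, this is its usual minimax value.

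One would like to prove (2.1) by playing an optimal $x$ against an optimal $y$. Both points are random, however, and $\Psi$ may be undefined at such a pair. We therefore compute them from two different, strongly correlated copies of $\Psi$. This is in the spirit of the commutator estimates for the Ornstein–Uhlenbeck semigroup of Ambrosio and Figalli (2009).

**Proof.** *Step 1: reduction to a countable array.* The sections are Gaussian random elements of separable Banach spaces, so their norms are integrable by Fernique's theorem. Put

$$r(x):=\mathbb E\|R_x\|,\qquad d(x,x'):=\mathbb E\|R_x-R_{x'}\|.$$

Let $\{x^i\}$ and $\{y^j\}$ be dense sequences in $X$ and $Y$. Then

$$d(x,x')=\sup_n\ \mathbb E\max_{j\le n}|S_{y^j}(x)-S_{y^j}(x')|,$$

and each expectation on the right is continuous in $x$. Hence $d(\cdot,x')$ is lower semicontinuous. For the same reason so is $r$.

By Baire's theorem, $r$ is bounded by some $K_0$ on a relative neighborhood of a point $x_0\in X$. Since $X$ is compact, there is $t\in(0,1)$ such that this neighborhood contains $x_t:=(1-t)x_0+tx$ for every $x\in X$. The identity $R_{x_t}=(1-t)R_{x_0}+tR_x$ gives $r(x)\le2K_0/t$. The same argument applies to $S_y$. Thus, for some finite $K$,

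$$\mathbb E\|R_x\|\le K,\qquad\mathbb E\|S_y\|\le K\qquad(x\in X,\ y\in Y).\tag{2.2}$$

Up to null sets, every $R_x$ is measurable with respect to the $\sigma$-algebra generated by the variables $\Psi(x^i,y^j)$. This $\sigma$-algebra is countably generated, so the corresponding space of integrable $C(Y)$-valued random elements is separable. Hence $X$ is separable in the pseudometric $d$.

Let $d_X$ be the sum of $d$ and a metric inducing the topology of $X$. The metric $d_X$ is bounded and separable, and each $d_X(\cdot,x')$ is a Borel function for the original topology. Define $d_Y$ in the same way. Choose countable sets $X_0\subset X$ and $Y_0\subset Y$ that are dense for these metrics and closed under rational convex combinations.

Let $A$ be the restriction of $\Psi$ to $X_0\times Y_0$, and set

$$\overline\vartheta:=\inf_{x\in X_0}\sup_{y\in Y_0}A(x,y),\qquad\underline\vartheta:=\sup_{y\in Y_0}\inf_{x\in X_0}A(x,y).$$

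Every $R_x$ is an $L^1$ limit of sections indexed by $X_0$, so $\overline\vartheta$ is the left-hand side of (2.1). Similarly, $\underline\vartheta$ is the right-hand side. For $(x,y)\in X_0\times Y_0$ we have $-\|S_y\|\le\underline\vartheta\le\overline\vartheta\le\|R_x\|$ w.p.1. Both variables are therefore integrable, and it suffices to show that $\mathbb E\overline\vartheta\le\mathbb E\underline\vartheta$.

*Step 2: finitely valued strategies.* Outside a single null set the following holds. For every $x\in X_0$ the function $R_x$ is the continuous extension of $A(x,\cdot)$ and is affine, and the map $x\mapsto R_x$ respects rational convex combinations in $X_0$.

For a finite set $I\subset X_0$, with $p$ ranging over probability vectors on $I$, the minimax theorem gives

$$\max_{y\in Y}\min_{x\in I}R_x(y)=\min_p\max_{y\in Y}\sum_{x\in I}p_xR_x(y)\ge\overline\vartheta.$$

The inequality holds for rational $p$ by the definition of $\overline\vartheta$, and for all $p$ by continuity. By compactness, the closed set

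$$\Gamma:=\{y\in Y:R_x(y)\ge\overline\vartheta\ \text{ for all }x\in X_0\}$$

is nonempty. It meets a nonempty closed set $C$ exactly when $\max_{y\in C}\min_{x\in I}R_x(y)\ge\overline\vartheta$ for all finite $I\subset X_0$. Thus $\Gamma$ is a measurable multifunction of $A$. It has a measurable selection $\bar y(A)$ by the theorem of Kuratowski and Ryll-Nardzewski (1965).

Enumerate $Y_0$. Among its first $l$ elements, let $y_l(A)$ be the first one that is $d_Y$-nearest to $\bar y(A)$. Then $y_l(A)$ is measurable, takes finitely many values, and converges to $\bar y(A)$ in $d_Y$. Consequently,

$$\lim_{l\to\infty}A(x,y_l(A))\ge\overline\vartheta\ \text{ for all }x\in X_0\text{ w.p.1},\qquad\lim_{l,l'\to\infty}\mathbb E\,d_Y(y_l(A),y_{l'}(A))=0.\tag{2.3}$$

Symmetrically, there are finitely valued measurable maps $x_k(A)\in X_0$ with

$$\lim_{k\to\infty}A(x_k(A),y)\le\underline\vartheta\ \text{ for all }y\in Y_0\text{ w.p.1},\qquad\lim_{k,k'\to\infty}\mathbb E\,d_X(x_k(A),x_{k'}(A))=0.\tag{2.4}$$

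*Step 3: coupling.* Fix $\rho\in(0,1)$ and put $s:=\sqrt{1-\rho^2}$. Let $B'$ be an independent copy of $A$, and define

$$A':=\rho A+sB',\qquad B:=sA-\rho B'.$$

Because $A$ is centered Gaussian, $A'$ and $B$ are again two independent copies of $A$. Moreover,

$$sA=B+\rho B',\qquad sA'=\rho B+B'.\tag{2.5}$$

For any of the four arrays $M\in\{A,A',B,B'\}$ write

$$[M]_{kl}:=\mathbb E\,M\big(x_k(A'),y_l(A)\big).$$

These numbers are finite, since the strategies take finitely many values.

The array $B$ is independent of $A'$. Bounding by the supremum over the second argument, conditioning on $A'$ and using (2.2), we obtain

$$|[B]_{kl}|\le K,\qquad|[B]_{kl}-[B]_{k'l}|\le\mathbb E\,d_X(x_k(A'),x_{k'}(A')).$$

By (2.4), $[B]_{kl}$ converges as $k\to\infty$, uniformly in $l$. In the same way, independence of $B'$ and $A$ shows that $|[B']_{kl}|\le K$ and that $[B']_{kl}$ converges as $l\to\infty$, uniformly in $k$.

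By a diagonal argument we pass to subsequences along which $\lim_l[B]_{kl}$ exists for every $k$ and $\lim_k[B']_{kl}$ exists for every $l$. Uniform convergence then allows the limits to be interchanged:

$$\lim_k\lim_l[B]_{kl}=\lim_l\lim_k[B]_{kl}=:\beta,\qquad\lim_k\lim_l[B']_{kl}=\lim_l\lim_k[B']_{kl}=:\beta'.$$

Both $\beta$ and $\beta'$ lie in $[-K,K]$.

For fixed $k$, the variables $A(x_k(A'),y_l(A))$ are dominated by the maximum of finitely many norms $\|R_x\|$. Hence (2.3) gives $\lim_l[A]_{kl}\ge\mathbb E\overline\vartheta$. Likewise (2.4), applied to $A'$, gives $\lim_k[A']_{kl}\le\mathbb E\underline\vartheta$ for each $l$. Taking the remaining limits and using (2.5), we arrive at

$$s\,\mathbb E\overline\vartheta\le\beta+\rho\beta',\qquad s\,\mathbb E\underline\vartheta\ge\rho\beta+\beta'.$$

Subtraction yields

$$\mathbb E\overline\vartheta-\mathbb E\underline\vartheta\le\frac{1-\rho}{s}(\beta-\beta')\le2K\sqrt{\frac{1-\rho}{1+\rho}}.$$

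Letting $\rho\uparrow1$ completes the proof. □

## 3. Sectionwise delta theorem

Let $X^*\subset X$ and $Y^*\subset Y$ be nonempty closed convex sets, let $\vartheta^*\in\mathbb R$, and let $\tau_N\to\infty$ be positive numbers. Let $\hat\psi_N$ be random real functions on $X\times Y$, convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$. Put

$$\hat\vartheta_N:=\min_{x\in X}\max_{y\in Y}\hat\psi_N(x,y),\qquad\tilde\vartheta_N:=\min_{x\in X^*}\max_{y\in Y^*}\hat\psi_N(x,y),\qquad\Psi_N:=\tau_N(\hat\psi_N-\vartheta^*).$$

We suppose that $\hat\vartheta_N$ and $\tilde\vartheta_N$ are measurable, and impose three conditions.

**(C1)** For all neighborhoods $U$ of $X^*$ and $W$ of $Y^*$, the inner probability that $\hat\psi_N$ has a saddle point in $U\times W$ tends to one.

**(C2)** For each $y\in Y^*$ there is a tight sequence $S_{N,y}$ of random elements of $C(X)$ such that w.p.1 $\Psi_N(\cdot,y)\ge S_{N,y}$, with equality on $X^*$. For each $x\in X^*$ there is a tight sequence $R_{N,x}$ of random elements of $C(Y)$ such that w.p.1 $\Psi_N(x,\cdot)\le R_{N,x}$, with equality on $Y^*$.

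**(C3)** The finite dimensional distributions of $\Psi_N$ on $X^*\times Y^*$ converge to those of a centered Gaussian process $\Psi$.

**Theorem 3.1.** *Under (C1)–(C3), the process $\Psi$ is biaffine and has continuous sections on $X^*\times Y^*$. Moreover,*

$$\hat\vartheta_N=\tilde\vartheta_N+o_p(\tau_N^{-1})\qquad\text{and}\qquad\tau_N(\hat\vartheta_N-\vartheta^*)\xrightarrow{\mathscr D}\operatorname{val}(\Psi).\tag{3.1}$$

**Proof.** The variable $t\Psi(x,y)+(1-t)\Psi(x',y)-\Psi(tx+(1-t)x',y)$ is a limit in distribution of nonnegative variables and has mean zero. It therefore vanishes w.p.1. The second argument is treated in the same way, so $\Psi$ is biaffine.

By (C2) and (C3), the restriction of $S_{N,y}$ to $X^*$ converges in distribution in $C(X^*)$. Hence $\Psi(\cdot,y)$ has a continuous version $S_y$. Similarly, $\Psi(x,\cdot)$ has a continuous version $R_x$. Any finite collection of sections converges jointly, since it is tight and its finite dimensional distributions converge.

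For nonempty finite sets $I\subset X^*$ and $J\subset Y^*$ define

$$\ell_N:=\max_{y\in J}\min_{x\in X^*}S_{N,y}(x),\qquad u_N:=\min_{x\in I}\max_{y\in Y^*}R_{N,x}(y).$$

Then $(\ell_N,u_N)\xrightarrow{\mathscr D}(\ell,u)$, where $\ell$ and $u$ are defined in the same way from $S_y$ and $R_x$. By (C2),

$$\ell_N\le\tau_N(\tilde\vartheta_N-\vartheta^*)\le u_N\quad\text{w.p.1}.\tag{3.2}$$

Fix a metric on $X$, and let $w(\cdot,\delta)$ denote the modulus of continuity. Suppose that $(\hat x,\hat y)$ is a saddle point of $\hat\psi_N$ and that $\hat x$ lies within $\delta$ of $X^*$. Then for $y\in J$,

$$\tau_N(\hat\vartheta_N-\vartheta^*)\ge\Psi_N(\hat x,y)\ge S_{N,y}(\hat x)\ge\min_{x\in X^*}S_{N,y}(x)-w(S_{N,y},\delta).$$

By tightness and the Arzelà–Ascoli theorem, $w(S_{N,y},\delta)\to0$ in probability as $\delta\downarrow0$, uniformly in $N$. Together with (C1) and the symmetric argument, this gives

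$$\ell_N-o_p(1)\le\tau_N(\hat\vartheta_N-\vartheta^*)\le u_N+o_p(1).\tag{3.3}$$

By Theorem 2.1 we have $\ell\le\operatorname{val}(\Psi)\le u$ w.p.1. Moreover, for any $\varepsilon>0$ the sets $I$ and $J$ can be chosen so that $\operatorname{Prob}\{u-\ell\ge\varepsilon\}\le\varepsilon$. For this choice,

$$\limsup_{N\to\infty}\operatorname{Prob}\{u_N-\ell_N\ge\varepsilon\}\le\varepsilon.$$

The first assertion of (3.1) now follows from (3.2) and (3.3). The second follows by approximating $\tau_N(\hat\vartheta_N-\vartheta^*)$ by $\ell_N$, and $\operatorname{val}(\Psi)$ by $\ell$ (Billingsley, 1999, Theorem 3.2). □

## 4. Applications to stochastic programs in infinite dimensions

A Banach space has *type 2* if there is a constant $T$ such that

$$\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|^2\le T^2\sum_i\|z_i\|^2$$

for all finite sequences $z_i$ and independent symmetric signs $\varepsilon_i$. In a separable space of type 2, independent centered random elements satisfy

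$$\mathbb E\Big\|\sum_jZ_j\Big\|^2\le4T^2\sum_j\mathbb E\|Z_j\|^2,\tag{4.1}$$

and the central limit theorem holds for every random element with square integrable norm (Hoffmann-Jørgensen and Pisier, 1976). Our assumptions on (1.1) are the following.

**(A1)** $\mathscr X$ and $\mathscr Y$ are separable reflexive Banach spaces whose duals $\mathscr X'$ and $\mathscr Y'$ have type 2.

**(A2)** $X\subset\mathscr X$ and $Y\subset\mathscr Y$ are nonempty, bounded, closed and convex, and each $F(\cdot,\cdot,\xi)$ is convex–concave.

**(A3)** Each $F(x,y,\cdot)$ is measurable and square integrable.

**(A4)** There is a square integrable function $c\ge0$ such that, for all values of the arguments,

$$|F(x',y',\xi)-F(x,y,\xi)|\le c(\xi)(\|x'-x\|+\|y'-y\|).$$

Assumption (A1) covers separable Hilbert spaces and the usual Lebesgue and Sobolev spaces with exponent $1<p\le2$.

We equip $X$ and $Y$ with their weak topologies, in which they are compact and metrizable. Norm continuous convex functions are weakly lower semicontinuous, so both (1.1) and (1.2) have saddle points. Put

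$$\tilde v_N:=\min_{x\in X^*}\max_{y\in Y^*}\hat f_N(x,y).$$

The variables $\hat v_N$ and $\tilde v_N$ are measurable, because the extrema can be taken over countable norm dense subsets.

**Lemma 4.1.** *Suppose that (A1)–(A4) hold, and let $(x_0,y)\in X\times Y$. There is a measurable $g:\Xi\to\mathscr X'$ such that, for a.e. $\xi$, $\|g(\xi)\|\le c(\xi)$ and*

$$F(x,y,\xi)\ge L(x,\xi):=F(x_0,y,\xi)+\langle g(\xi),x-x_0\rangle\quad\text{for all }x\in X.\tag{4.2}$$

*If $(x_0,y)\in X^*\times Y^*$, then $g$ can be chosen so that $\mathbb E[L(x,\xi)]\ge v^*$ on $X$. In that case, for a.e. $\xi$, equality holds in (4.2) for all $x\in X^*$.*

**Proof.** Extend $F(\cdot,y,\xi)$ to $\mathscr X$ by

$$G(x,\xi):=\inf_{z\in X}\{F(z,y,\xi)+c(\xi)\|x-z\|\}.$$

This function is convex and $c(\xi)$-Lipschitz in $x$, and measurable in $\xi$. For such an integrand on a separable Banach space, every subgradient $g_0$ of $\mathbb E[G(\cdot,\xi)]$ at $x_0$ is the expectation of a weak\* measurable selection $g(\xi)\in\partial G(x_0,\xi)$. This is Theorem 1 of Strassen (1965), applied to the directional derivatives at $x_0$. Since $\mathscr X'$ is separable and reflexive, $g$ is strongly measurable. This proves (4.2).

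If $(x_0,y)$ is a saddle point, then $x_0$ minimizes $\mathbb E[G(\cdot,\xi)]$ over $X$. We can therefore take $g_0$ with $\langle g_0,x-x_0\rangle\ge0$ on $X$, which gives $\mathbb E[L(x,\xi)]\ge v^*$. For $x\in X^*$, the nonnegative variable $F(x,y,\xi)-L(x,\xi)$ then has nonpositive expectation, and hence vanishes w.p.1. Separability and norm continuity provide a common null set. □

**Theorem 4.1.** *Suppose that (A1)–(A4) hold. Let $\Psi$ be the centered Gaussian process on $X^*\times Y^*$ with the covariance of $F(\cdot,\cdot,\xi)$. Then $\Psi$ is biaffine and has continuous sections in the weak topologies, and*

$$\mathbb E\big[(\hat v_N-\tilde v_N)^2\big]=o(N^{-1}),\qquad N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathscr D}\operatorname{val}(\Psi).\tag{4.3}$$

*The first two moments of $N^{1/2}(\hat v_N-v^*)$ converge to those of $\operatorname{val}(\Psi)$. In particular, if $(x^*,y^*)$ is the only saddle point, the limit is normal with mean zero and variance $\operatorname{Var}[F(x^*,y^*,\xi)]$.*

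**Proof.** We apply Theorem 3.1 with $\hat\psi_N=\hat f_N$, $\vartheta^*=v^*$ and $\tau_N=N^{1/2}$. Since $f=v^*$ on $X^*\times Y^*$, condition (C3) is the multivariate central limit theorem.

To verify (C2), fix $(x_0,y)\in X^*\times Y^*$. Take $L$ from the second part of Lemma 4.1, let $\hat L_N$ be its sample average, and set

$$S_{N,y}(x):=N^{1/2}\big(\hat L_N(x)-\mathbb E[L(x,\xi)]\big).$$

By the lemma, $\Psi_N(\cdot,y)\ge S_{N,y}$ w.p.1, with equality on $X^*$. The map $(a,g)\mapsto a+\langle g,\cdot-x_0\rangle$ is linear and bounded from $\mathbb R\times\mathscr X'$ into $C(X)$. Hence $S_{N,y}$ is tight, by the central limit theorem in $\mathbb R\times\mathscr X'$. The construction of $R_{N,x}$ is symmetric.

It follows that, for a fixed saddle point $(x^*,y^*)$ and for $v$ equal to either $\hat v_N$ or $\tilde v_N$,

$$-\|S_{N,y^*}\|\le N^{1/2}(v-v^*)\le\|R_{N,x^*}\|\quad\text{w.p.1}.\tag{4.4}$$

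In particular, $\hat v_N\to v^*$ in probability.

To verify (C1), let $x_0\in X\setminus X^*$. There are $y\in Y$ and $\eta>0$ with $f(x_0,y)>v^*+2\eta$. Let $L$ be the minorant (4.2) at $(x_0,y)$. Its expectation is weakly continuous, and so exceeds $v^*+2\eta$ on a neighborhood of $x_0$. By the strong law of large numbers in $\mathbb R\times\mathscr X'$, the average $\hat L_N$ converges to this expectation uniformly on $X$, w.p.1. Thus w.p.1 we eventually have $\hat f_N(\cdot,y)>v^*+\eta$ throughout the neighborhood.

If $U\supset X^*$ is open, finitely many such neighborhoods cover the compact set $X\setminus U$. Since $\hat v_N\to v^*$ in probability, with probability tending to one every optimal $x$ of (1.2) lies in $U$. The same reasoning applies to $y$. This proves (C1), and Theorem 3.1 gives (1.3) and (1.4).

For the assertions about moments it suffices, by (4.4), to show that $\|S_{N,y^*}\|^2$ and $\|R_{N,x^*}\|^2$ are uniformly integrable. Center the vector $(F(x_0,y^*,\xi),g(\xi))$ defining $S_{N,y^*}$. Split it into a centered part with finitely many values and a centered remainder of arbitrarily small $L^2$ norm. The normalized sums of the first part are bounded in $L^4$. By (4.1), those of the remainder are small in $L^2$, uniformly in $N$. This gives uniform integrability of $\|S_{N,y^*}\|^2$, and $R_{N,x^*}$ is treated in the same way. □

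The following example shows that Theorem 4.1 goes beyond what the functional central limit theorem can give. It is a bilinear relative of the examples of Shalev-Shwartz et al. (2009).

**Example 4.1.** Let $\mathscr X=\mathscr Y=\ell^2$, with unit vectors $e_i$. Let $Y$ be the unit ball, and let $X$ be the ball of radius one around a point $a$ with $\|a\|>1$. Take a sequence $\xi=(\xi_i)$ of independent symmetric signs and

$$F(x,y,\xi):=\sum_i\xi_ix_iy_i.$$

Assumptions (A1)–(A4) hold, $f\equiv0$, and every point is a saddle point.

For each $N$ there are w.p.1 infinitely many $i$ with $\xi_i^1=\dots=\xi_i^N=1$. For these $i$ we have $\hat f_N(a+e_i,e_i)=1+a_i$. Therefore

$$\sup_{X\times Y}|\hat f_N-f|\ge1\quad\text{w.p.1, for every }N.$$

The Gaussian process is $\Psi(x,y)=\sum_i\gamma_ix_iy_i$, with independent standard normal $\gamma_i$. It is unbounded w.p.1, because $\Psi(a+e_i,e_i)=(1+a_i)\gamma_i$. Nevertheless, Theorem 4.1 gives

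$$N^{1/2}\hat v_N\xrightarrow{\mathscr D}\min_{x\in X}\Big(\sum_i\gamma_i^2x_i^2\Big)^{1/2},$$

and the limit is finite and positive w.p.1. Here the essential infimum in (2.1) equals the pathwise minimum, since the latter is approached along the finitely supported rational points of the interior of $X$.

Theorem 3.1 also applies without a Lipschitz condition. The joint functional central limit theorem can then be replaced by one for each variable separately.

**Theorem 4.2.** *Let $X$ and $Y$ be as in Section 2, and let each $F(\cdot,\cdot,\xi)$ be convex–concave and separately continuous. Suppose that all sections $F(x,\cdot,\xi)$ and $F(\cdot,y,\xi)$ are integrable random elements of $C(Y)$ and $C(X)$, respectively. Suppose also that the sections with $x\in X^*$, and those with $y\in Y^*$, satisfy the central limit theorem in these spaces. Then (1.3) and (1.4) hold, with $\operatorname{val}(\Psi)$ defined by (2.1).*

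**Proof.** The function $f$ is convex–concave and separately continuous, so it has saddle points. For a dense sequence $\{y^j\}$ in $Y$, compactness gives

$$\hat v_N=\sup_n\min_{x\in X}\max_{j\le n}\hat f_N(x,y^j).$$

Hence $\hat v_N$ is measurable, and similarly so is $\tilde v_N$. For $y\in Y^*$ we have $f(\cdot,y)\ge v^*$, with equality on $X^*$. Conditions (C1)–(C3) are now verified as in the proof of Theorem 4.1, taking $L(x,\xi):=F(x,y,\xi)$ and using the law of large numbers and the central limit theorem in $C(X)$ and $C(Y)$. □

## 5. Role of the assumptions

We first show that Theorems 2.1 and 3.1 depend on Gaussianity. The example is a form of the game without a value in which each player tries to name the larger number (Wald, 1945), with the singularity moved to a random point.

**Example 5.1.** Let $X=Y$ be the set of probability measures on a circle, with the topology of weak convergence. Let $\zeta$ be a uniformly distributed point of the circle, and let $D(s)$ be the distance from $s$ to $\zeta$. Put $\kappa(a,b):=(a-b)/(a+b)$, with $\kappa(0,0):=0$, and

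$$\Psi(\mu,\nu):=\iint\kappa(D(s),D(t))\,\mu(ds)\,\nu(dt).$$

This process is bounded and biaffine. It is centered, as one sees by applying the reflection that exchanges $s$ and $t$.

For fixed $\mu$ we have $\mu(\{\zeta\})=0$ w.p.1. On this event the function $t\mapsto\int\kappa(D(s),D(t))\,\mu(ds)$ is continuous and attains its maximum $1$ at $t=\zeta$. The situation for fixed $\nu$ is symmetric. Thus $\Psi$ has continuous sections, but the two sides of (2.1) are $1$ and $-1$.

Now take any sequence $w_N\in(-1,1)$, and define $\Psi_N$ by replacing the kernel with

$$\kappa\Big(D(s)+\frac{1+w_N}{N},\ D(t)+\frac{1-w_N}{N}\Big).$$

Each $\Psi_N$ is jointly continuous. Since $\kappa$ increases in its first argument and decreases in its second, $(\delta_\zeta,\delta_\zeta)$ is a saddle point, and the value is $w_N$. By bounded convergence, each fixed section of $\Psi_N$ converges uniformly, w.p.1, to the corresponding section of $\Psi$.

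With $\hat\psi_N:=\tau_N^{-1}\Psi_N$, $X^*=X$, $Y^*=Y$ and $\vartheta^*=0$, all hypotheses of Theorem 3.1 hold except Gaussianity of the limit. Yet $\tau_N\hat\vartheta_N=w_N$ need not converge. Convergence of the sections alone therefore does not determine the limit of the values.

Among separable reflexive spaces, the type condition in (A1) is necessary for Theorem 4.1 to hold for all problems. This is essentially the converse part of the theorem of Hoffmann-Jørgensen and Pisier, and we include the short argument. By symmetry it applies to $\mathscr Y$ as well.

**Proposition 5.1.** *Let $\mathscr X$ be a separable reflexive Banach space whose dual does not have type 2. Then there is a problem satisfying (A2)–(A4), with $Y$ a singleton, for which $N^{1/2}(\hat v_N-v^*)$ is not bounded in probability.*

**Proof.** Let $X$ be the unit ball. Let $\xi=(\varepsilon,u)$ consist of a symmetric sign and an independent uniform point of $[0,1]$. For $Z\in L^2([0,1];\mathscr X')$ take $F(x,\xi):=\varepsilon\langle Z(u),x\rangle$. Then $v^*=0$ and $N^{1/2}\hat v_N=-\|\Sigma_N(Z)\|$, where

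$$\Sigma_N(Z):=N^{-1/2}\sum_{j=1}^N\varepsilon^jZ(u^j).$$

Suppose that this sequence is bounded in probability for every $Z$. Hoffmann-Jørgensen's inequality bounds the expected norm of a sum of independent symmetric vectors by a constant multiple of a fixed quantile of that norm plus the expected largest norm of a summand (Ledoux and Talagrand, 1991, Proposition 6.8). Since $\mathbb E\max_{j\le N}\|Z(u^j)\|\le N^{1/2}\|Z\|_{L^2}$, it follows that $\sup_N\mathbb E\|\Sigma_N(Z)\|<\infty$. By the uniform boundedness principle, this supremum is at most $T\|Z\|_{L^2}$ for some constant $T$.

Given nonzero $z_1,\dots,z_n\in\mathscr X'$, put $\sigma^2:=\sum_i\|z_i\|^2$. Let $Z$ take the value $\sigma z_i/\|z_i\|$ on a set of measure $\|z_i\|^2/\sigma^2$. The finite dimensional central limit theorem and Fatou's lemma give $\mathbb E\|\sum_i\gamma_iz_i\|\le T\sigma$ for independent standard normal $\gamma_i$. By Jensen's and Kahane's inequalities, $\mathscr X'$ then has type 2, a contradiction. □

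Finally, in finite dimensions it is enough that the set of saddle points be nonempty and bounded (Shapiro, 2008). In a Hilbert space this cannot replace boundedness of the feasible sets. Let $X=\ell^2$, let $Y$ be a singleton, and put

$$F(x,\xi):=|x_\iota|+\langle\zeta,x\rangle,\qquad\xi=(\iota,\zeta).$$

Here the index $\iota$ takes every positive integer value with positive probability, and $\zeta$ is a centered Gaussian vector in $\ell^2$ with nondegenerate coordinates, independent of $\iota$. Assumptions (A3) and (A4) hold, and $x=0$ is the unique minimizer of $f$. However, along any coordinate that is not among the sampled indices, $\hat f_N$ is w.p.1 a nonzero linear function. Thus $\hat v_N=-\infty$ w.p.1 for every $N$.
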